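# SPECTRAL EQUIVALENCE FOR THE LOGARITHM OF THE HESSIAN IN INVERSE PARABOLIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ map the initial value of a linear parabolic equation in divergence form to its final state. We show that, up to a shift, $-\ln(K^*K)$ is spectrally equivalent to the elliptic operator at the initial time. The diffusion matrix is assumed symmetric and of bounded variation in time; otherwise the coefficients need only be bounded and measurable. It follows that Tikhonov regularization with an $L^2$ penalty is stable in $H^1$, uniformly in the regularization parameter $\beta$. For coercive problems the same holds for the backward Euler Galerkin scheme on quasi-uniform meshes with time step $O(h^2)$. The regularity in time is sharp: on the three-dimensional torus, stability fails for some coefficient with any prescribed modulus of continuity weaker than Lipschitz. For smooth, coercive, time-independent Dirichlet problems we identify the logarithmic source conditions of all orders. If the drift crosses the boundary, then every nonzero state that has evolved from a nonnegative earlier state is recovered from exact data with an error of exact order $|\ln\beta|^{-5/4}$.

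## 1. Introduction

Let $K$ be the operator taking $u(0)$ to $u(T)$ for the equation

$$\partial_tu+A(t)u=0,\qquad A(t)u=-\operatorname{div}(a\nabla u+bu)+cu,\tag{1.1}$$

with zero boundary values on a bounded open set $\Omega$. Given data $f=Ku_0+\varphi$, the Tikhonov approximation of $u_0$ is

$$u_\beta=\beta^{-1}H_\beta^{-1}K^*f,\qquad H_\beta=I+\beta^{-1}H,\qquad H=K^*K .\tag{1.2}$$

Drăgănescu and Dupont [10] constructed multilevel preconditioners for the Hessian $H_\beta$ and analyzed them by means of a spectral distance between operators. They also observed that $u_\beta$ has a gradient of reasonable size, although the penalty involves no derivatives. Their explanation [10, Lemma 6.4] is the estimate

$$\|u_\beta-u_0\|_{H^1}\le\|H_\beta^{-1}\|_{H_0^1}\left(\|u_0\|_{H^1}+CT^{-1/2}\beta^{-1}\|\varphi\|\right).\tag{1.3}$$

The operator norm in (1.3) is at most $1$ for the heat equation. In general it is only shown to be finite, by a compactness argument. Does it stay bounded as $\beta\to0$?

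For the heat equation the reason is the identity $-\ln H=-2T\Delta$. The same identity lets one read logarithmic source conditions as Sobolev regularity [12], and the converse results of Hohage and Weidling [13] are applied to operators for which $H$ is a function of a Laplacian. In the presence of a drift, or of coefficients varying in both space and time, $H$ is in general no longer such a function. One may try to compare $H$ with a function of an elliptic operator through a link condition [4], but the natural one is false for (1.1); see Remark 5.4.

For general coefficients the known results are of a different kind. There are logarithmic convexity estimates for individual solutions [1, 3], conditional stability estimates and reconstruction methods based on them [7, 8, 14], and bounds for the singular values of $K$ [15]. To our knowledge, the form domain of $-\ln H$ and the uniform boundedness of $H_\beta^{-1}$ on $H^1_0$ have not been determined in this generality.

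We show that the identity for the heat equation survives as a spectral equivalence: after a shift, $-\ln H$ lies at a finite spectral distance from $I-\Delta$. Apart from the drift and the potential, what controls the distance is the length $\ell$ of the path traced by the principal part of $A(t)$, measured in the same spectral distance. For symmetric positive $A(t)$ the statement takes the exact form

$$d\Big(-\frac1{2T}\ln H,\;A(0)\Big)\le\ell .$$

Hence every bounded function of $H$ is bounded on $H_0^1$, which answers the question above. The factor $\beta^{-1}$ in (1.3) improves to $(|\ln\beta|/\beta)^{1/2}$, and $u_\beta$ converges in $H^1$ for every $u_0\in H^1_0$ under a suitable parameter choice.

The article is organized as follows. Section 2 fixes the setting, and Section 3 contains the spectral equivalence (Theorems 3.1 and 3.4). Section 4 applies it to regularization and to the discretization used in [10]. Section 5 treats time-independent coefficients. There we examine the suggestion in [10, Section 1] that a state with a long history satisfies a Hölder source condition, and find that it fails for nonnegative states when the drift crosses the boundary (Theorem 5.3). Section 6 shows, in the periodic setting, that no modulus of continuity weaker than Lipschitz can replace the condition $\ell<\infty$ (Theorem 6.1).

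## 2. Notation and problem formulation

Let $\mathcal V\subset\mathcal X$ be real separable Hilbert spaces, with dense and continuous inclusion. The norm and inner product of $\mathcal X$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Inequalities between positive self-adjoint operators, bounded or not, are meant in the sense of quadratic forms. We put

$$d(T_1,T_2)=\inf\{\delta\ge0:\ e^{-\delta}T_2\le T_1\le e^{\delta}T_2\}.$$

For symmetric matrices this is the spectral distance of [10], which is also Thompson's metric [19]. Operators at finite distance have the same form domain, and

$$d(T_1^{-1},T_2^{-1})=d(T_1,T_2),\qquad d(T_1+sI,T_2+sI)\le d(T_1,T_2)\quad(s\ge0).\tag{2.1}$$

We study the problem

$$\langle\partial_tu,v\rangle+p(t;u,v)+q(t;u,v)=0,\qquad v\in\mathcal V,\quad 0<t<T,\tag{2.2}$$

where the bilinear forms $p,q$ on $\mathcal V$ are measurable in $t$ and satisfy the following.

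**Condition 2.1.**

[a] For each $t\in[0,T]$ the form $p(t)$ is symmetric, bounded and coercive on $\mathcal V$. Its self-adjoint operator is denoted by $P(t)$.

[b] The length $\ell=\ell(T)$ is finite, where $\ell(t)$ is the supremum of $\sum_i d(P(t_{i-1}),P(t_i))$ over partitions of $[0,t]$.

[c] There is a constant $\mu$ such that $|q(t;u,v)|\le\mu\|u\|\,p(t;v,v)^{1/2}$ for all $t,u,v$.

We use the norm $\|u\|_{\mathcal V}^2=\|u\|^2+Tp(0;u,u)$. Let $S(t,s)$ be the solution operator from time $s$ to time $t$, and set $S(t)=S(t,0)$ and $K=S(T)$. An *adjoint solution* is a function $z(t)=S(T,t)^*z_T$. It satisfies

$$\langle S(t)u,z(t)\rangle=\langle u,z(0)\rangle.\tag{2.3}$$

The energy identity gives $\|H\|\le e^{\mu^2T/2}$. Once $H$ is known to be injective, we can therefore define

$$L=\kappa I-\ln H\ \ge I,\qquad\kappa=1+\mu^2T/2 .$$

We write $E_\Lambda$ for the spectral projection of $L$ corresponding to $(0,\Lambda]$.

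**Example 2.2.** For (1.1) take $\mathcal X=L^2(\Omega)$, $\mathcal V=H_0^1(\Omega)$,

$$p=\int_\Omega a\nabla u\cdot\nabla v,\qquad q=\int_\Omega (u\,b\cdot\nabla v+cuv).$$

Condition 2.1 holds if $b,c$ are bounded, $a$ is symmetric and uniformly positive definite, and $t\mapsto a(\cdot,t)\in L^\infty(\Omega)$ has bounded variation. This includes the problems of [10, Section 6] and all coefficients $a$ that are Lipschitz in time. For periodic or no-flux conditions, add $\langle u,v\rangle$ to $p$ and subtract it from $q$.

**Remark 2.3.** We use two standard approximations; see [5, Chapter XVIII] for the underlying energy estimates.

First, replace $P$ by the step function equal to $P(t_i)$ on $[t_i,t_{i+1})$. This does not increase $\ell(t)$, and it multiplies $\mu$ by at most $e^{\ell/2}$. As the partition is refined, the forms converge in norm outside a countable set of times.

Second, restrict the forms to increasing finite-dimensional subspaces with dense union in $\mathcal V$. This increases neither $\ell(t)$ nor $\mu$.

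In both cases the solution operators, their adjoints and the resolvents of $P(0)$ are uniformly bounded and converge strongly. Operators on a subspace are extended by zero on its orthogonal complement.

## 3. The logarithm of the Hessian

In this section $C$ and $\gamma$ denote constants that depend only on $\ell$ and $\mu^2T$.

### 3.1. The general case

The proof compares $L$ with the Hessian for observation at all times,

$$W=\frac1T\int_0^TS(t)^*S(t)\,dt .$$

**Theorem 3.1.** *Assume Condition 2.1. Then $H$ is injective, the form domain of $L$ is $\mathcal V$, and*

$$d\big(L,\;I+TP(0)\big)\le C,\qquad d(L^{-1},W)\le C .\tag{3.1}$$

We first normalize the problem. Rescale time to $[0,1]$, and take $Tp+\langle\cdot,\cdot\rangle$ and $Tq-\langle\cdot,\cdot\rangle$ as the new forms. This leaves $K$ and $W$ unchanged, does not increase $\ell$, and replaces $\mu$ by $\mu\sqrt T+1$. We keep the original $\kappa$. Thus, throughout Section 3.1, we may assume that $T=1$ and $P(t)\ge I$, and we have to compare $L$ with $P(0)$.

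The next two lemmas are versions of the Dirichlet quotient method of [1, 3].

**Lemma 3.2.** *Let $P$ be symmetric and positive for an inner product $(\cdot,\cdot)$, with norm $|\cdot|$, on a finite-dimensional space. Suppose that $y\ne0$ and $y'+Py=g$, where $|g|^2\le\mu^2(Py,y)$. Then $N=(Py,y)/|y|^2$ satisfies*

$$N'\le\tfrac12\mu^2N,\qquad N-\mu^2\le-(\ln|y|^2)'\le3N+\mu^2 .$$

*Proof.* We have

$$\tfrac12N'|y|^2=(Py-Ny,y')=-|Py-Ny|^2+(Py-Ny,g)\le\tfrac14|g|^2 .$$

Also $-(\ln|y|^2)'=2N-2(g,y)/|y|^2$, and the last term is at most $2\mu\sqrt N\le N+\mu^2$ in absolute value. □

**Lemma 3.3.** *There are $C$ and $\gamma\ge1$ such that every solution $u$ and every adjoint solution $z$ satisfy*

$$\|u(t)\|\le C\|u(0)\|^{1-t/\gamma}\|u(1)\|^{t/\gamma},\qquad 0\le t\le1,\tag{3.2}$$

$$\|z(t)\|\le C\|z(0)\|^{1-\gamma t}\|z(1)\|^{\gamma t},\qquad 0\le t\le 1/(2\gamma).\tag{3.3}$$

*Moreover,*

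$$C^{-1}P(0)^{-1}\le W\le CP(0)^{-1}.\tag{3.4}$$

*Proof.* The three assertions pass to strong limits. By Remark 2.3 we may assume that the space is finite-dimensional and that $P$ is a step function. Let $Q(t)$ be the matrix of $q(t)$, so that $\|P^{-1/2}Q\|\le\mu$. Put $\gamma_0=e^{\ell+\mu^2/2}$ and $\gamma=5\gamma_0^2$. We consider nonzero solutions, which vanish nowhere.

*The adjoint solution.* Between jumps of $P$, Lemma 3.2 applies to $y(s)=z(1-s)$ with $g=-Q^*y$. At a jump of size $\delta$ in the distance $d$, the quotient $N=\langle Pz,z\rangle/\|z\|^2$ changes by a factor of at most $e^\delta$. Hence $N(t)\le\gamma_0N(t')$ for $t\le t'$, and so $\int_0^tN\le\gamma_0t\int_0^1N$.

The function $\psi(t)=\ln(\|z(t)\|^2/\|z(0)\|^2)$ satisfies $N-\mu^2\le\psi'\le3N+\mu^2$. Therefore

$$\psi(t)\le\gamma t\int_0^1N+\mu^2\le\gamma t\,(\psi(1)+\mu^2)+\mu^2,$$

which is (3.3).

*The forward solution.* Now apply Lemma 3.2 with the inner product $\langle P^{-1}\cdot,\cdot\rangle$ and $g=-Qu$. Put

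$$F=\langle P^{-1}u,u\rangle,\qquad N=\|u\|^2/F\ \ge1 .$$

At a jump of size $\delta$, both $F$ and $N$ change by a factor of at most $e^\delta$. Thus $N(t')\le\gamma_0N(t)$ for $t\le t'$, and between jumps

$$\|u\|^2-\mu^2F\le-F'\le3\|u\|^2+\mu^2F .\tag{3.5}$$

Let $\phi(t)=\ln(\|u(0)\|^2/\|u(t)\|^2)$. The energy identity and the Cauchy–Schwarz inequality give

$$\phi'\ge\frac{\langle Pu,u\rangle}{\|u\|^2}-\mu^2\ge N-\mu^2 .$$

Hence $\phi(t)+\mu^2\ge tN(t)/\gamma_0$. Since $\|u\|^2=NF$ and $N\geq1$, we also have

$$\phi(1)-\phi(t)=\ln\frac{N(t)}{N(1)}+\ln\frac{F(t)}{F(1)}\le N(t)+3\gamma_0N(t)+\mu^2+\ell .$$

Together these yield $\phi(1)\le(\gamma/t)(\phi(t)+\mu^2)+\ell$, which is (3.2).

Finally, integrating (3.5) and accounting for the jumps gives

$$\int_0^1\|u\|^2\le e^{\ell+\mu^2}F(0),\qquad F(0)\le e^{\ell+\mu^2}\Big(F(t)+3\int_0^1\|u\|^2\Big).$$

In the second inequality use $F(t)\le\|u(t)\|^2$ and integrate in $t$. This proves (3.4). □

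*Proof of Theorem 3.1.* If $Ku=0$, then (3.2) gives $S(t)u=0$ for all $t>0$, so $u=0$. Thus $L$ is defined and $H=e^{\kappa-L}$.

If $E_\Lambda v=0$, then $\|Kv\|\le Ce^{-\Lambda/2}\|v\|$. By (3.2),

$$\|S(t)v\|\le Ce^{-\Lambda t/(2\gamma)}\|v\|,\qquad0\le t\le1 .\tag{3.6}$$

If $w=E_\Lambda w$ and $\Lambda\ge1$, let $z$ be the adjoint solution with $z(1)=KH^{-1}w$. Then $z(0)=w$ and $\|z(1)\|\le e^{\Lambda/2}\|w\|$. By (3.3),

$$\|z(t)\|\le C\|w\|,\qquad0\le t\le1/(2\gamma\Lambda).\tag{3.7}$$

Let $\Pi_j=E_{2^j}-E_{2^{j-1}}$ for $j\ge0$. In view of (3.4), it suffices to compare the bounded operators $W$ and $L^{-1}$ on vectors $u$ for which only finitely many $u_j=\Pi_ju$ are nonzero. We use twice that the matrix $(2^{-|j-k|/2})$ is bounded on square-summable sequences.

By (3.6),

$$\langle Wu,u\rangle\le C\sum_{j,k}\frac{\|u_j\|\,\|u_k\|}{2^j+2^k}\le C\sum_j2^{-j}\|u_j\|^2\le C\langle L^{-1}u,u\rangle .$$

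For the converse, let $w=L^{-1}u$, $w_j=\Pi_jw$ and $\tau_j=2^{-j}/(2\gamma)$. Let $z_j$ be the adjoint solution associated with $w_j$ in (3.7), and put

$$Z(t)=\sum_j\tau_j^{-1}\,\mathbf 1_{[0,\tau_j]}(t)\,z_j(t).$$

By (2.3), $\int_0^1\langle S(t)u,Z(t)\rangle\,dt=\langle u,w\rangle$. By (3.7),

$$\int_0^1\|Z\|^2\le C\sum_{j,k}\min(2^j,2^k)\|w_j\|\,\|w_k\|\le C\sum_j2^j\|w_j\|^2\le C\langle u,w\rangle .$$

The Cauchy–Schwarz inequality now gives $\langle L^{-1}u,u\rangle\le C\langle Wu,u\rangle$. This proves the second bound in (3.1). The first follows from (3.4) and (2.1). □

### 3.2. The symmetric case

When $q=0$, the best constants can be found. We return to a general $T$.

**Theorem 3.4.** *Assume Condition 2.1 with $q=0$, and let $m_\pm=2\int_0^Te^{\pm\ell(t)}dt$. Then*

$$m_-P(0)\le-\ln H\le m_+P(0).\tag{3.8}$$

*In particular $d(-\frac1{2T}\ln H,P(0))\le\ell$.*

The choices $P(t)=e^{\pm\ell(t)}P(0)$ give equality on the corresponding side of (3.8).

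*Proof.* We use the Furuta inequality for the chaotic order [2, 11]: if $X\ge Y$ are symmetric matrices and $r,s>0$, then

$$\big(e^{rY/2}e^{sX}e^{rY/2}\big)^{r/(r+s)}\ge e^{rY}.$$

Since the logarithm is operator monotone,

$$\ln\big(e^{rY/2}e^{sX}e^{rY/2}\big)\ge(r+s)Y .\tag{3.9}$$

Changing the signs of $X$ and $Y$ shows that (3.9) is reversed when $X\le Y$. We iterate this inequality; related chains of operator inequalities appear in [20].

Assume first that the space is finite-dimensional and that $P=P_i$ on $[t_i,t_{i+1})$, $0\le i<n$. Let $\tau_i=t_{i+1}-t_i$ and $G_i=-\ln(S(T,t_i)^*S(T,t_i))$. Then

$$G_{n-1}=2\tau_{n-1}P_{n-1},\qquad e^{-G_i}=e^{-\tau_iP_i}e^{-G_{i+1}}e^{-\tau_iP_i}.$$

Apply (3.9) with $X=-G_{i+1}/s$, $Y=-P_i$ and $r=2\tau_i$. It shows that $G_{i+1}\le sP_i$ implies $G_i\le(s+2\tau_i)P_i$, and likewise with both inequalities reversed. Backward induction gives $m_i^-P_i\le G_i\le m_i^+P_i$, where

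$$m_{n-1}^\pm=2\tau_{n-1},\qquad m_i^\pm=2\tau_i+e^{\pm d(P_i,P_{i+1})}m_{i+1}^\pm .$$

Since $m_0^\pm=m_\pm$, this is (3.8).

In general, (3.8) is equivalent to

$$(I+m_+P(0))^{-1}\le g(H)\le(I+m_-P(0))^{-1},$$

where $g(s)=1/(1-\ln s)$ and $g(0)=0$. The function $g$ is continuous on $[0,1]$, so these inequalities pass to the limits in Remark 2.3. □

## 4. Application to regularization and to the Galerkin approximation

### 4.1. Regularization in the energy norm

For an operator, $\|\cdot\|_{\mathcal V}$ denotes its norm from $\mathcal V$ to $\mathcal V$.

**Corollary 4.1.** *Assume Condition 2.1. The following hold with $C=C(\ell,\mu^2T)$.*

*(i) For every bounded Borel function $g$, $\|g(H)\|_{\mathcal V}\le C\sup|g|$. In particular,*

$$\sup_{\beta>0}\|H_\beta^{-1}\|_{\mathcal V}\le C .$$

*If $q=0$, one may take $C=e^\ell$.*

*(ii) For $0\le s\le1$, the range of $(\kappa I-\ln H)^{-s/2}$ is the interpolation space $[\mathcal X,\mathcal V]_s$.*

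*(iii) If $u_0\in\mathcal V$, $f=Ku_0+\varphi$ and $0<\beta\le1$, then*

$$\|u_\beta-u_0\|_{\mathcal V}\le\|H_\beta^{-1}u_0\|_{\mathcal V}+C\Big(\frac{\ln(e/\beta)}{\beta}\Big)^{1/2}\|\varphi\|,$$

$$\|u_\beta-u_0\|\le C(\ln(e/\beta))^{-1/2}\|u_0\|_{\mathcal V}+\beta^{-1/2}\|\varphi\| .$$

*Moreover, $\|H_\beta^{-1}u_0\|_{\mathcal V}\to0$ as $\beta\to0$.*

*Proof.* By Theorem 3.1 the norm of $\mathcal V$ is equivalent to $\|L^{1/2}\cdot\|$, and $g(H)$ commutes with $L$. This gives (i), and (ii) follows by interpolation. If $q=0$, Theorem 3.4 gives $d(I-\frac12\ln H,\,I+TP(0))\le\ell$, and hence the constant $e^\ell$.

For (iii), write

$$u_\beta-u_0=-H_\beta^{-1}u_0+(\beta I+H)^{-1}K^*\varphi .$$

The two estimates follow from the polar decomposition of $K$ and the bounds, valid for $0<s\le e^{\kappa-1}$,

$$\frac{s(\kappa-\ln s)}{(\beta+s)^2}\le\frac{C\ln(e/\beta)}{\beta},\qquad\frac{\beta^2}{(\beta+s)^2(\kappa-\ln s)}\le\frac{C}{\ln(e/\beta)},\qquad\frac{s}{(\beta+s)^2}\le\frac1\beta .$$

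For the first bound, consider separately $s\ge\beta$ and $s<\beta$; for the second, split at $s=\sqrt\beta$. Finally, $L^{1/2}H_\beta^{-1}u_0=H_\beta^{-1}L^{1/2}u_0\to0$, because $H$ is injective. □

Part (i) also covers spectral cut-off, Landweber iteration and iterated Tikhonov regularization.

**Remark 4.2.** With linear elements, the preconditioners of [10] require $h^2\ll\beta$, and this regime is motivated there by Hölder source conditions. Corollary 4.1 supports it without such conditions. For noise level $\delta$, take $h^2\sim\delta$ and $\beta=\delta^\theta$ with $0<\theta<1$. Then $h^2/\beta\to0$. For every $u_0\in H_0^1$, the solutions $u_\beta$ converge in $H^1$, and their $L^2$ error is $O(|\ln\delta|^{-1/2})$.

### 4.2. The fully discrete problem

Let $\mathcal V_h\subset\mathcal V$ be finite-dimensional, and let $k=T/M$. Denote by $P_m$ and $Q_m$ the operators of $p(mk)$ and $q(mk)$ on $\mathcal V_h$, and put $A_m=P_m+Q_m$. The backward Euler scheme gives

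$$K^h=(I+kA_M)^{-1}\cdots(I+kA_1)^{-1},\qquad H^h=(K^h)^*K^h,\qquad H_\beta^h=I+\beta^{-1}H^h .$$

**Theorem 4.3.** *Assume Condition 2.1. Suppose that $\langle A_mv,v\rangle\ge0$ for all $m$ and $v\in\mathcal V_h$, and that $k\|P_0\|\le\varrho$. Then, with $C=C(\ell,\mu^2T,\varrho)$,*

$$d\big(\kappa I-\ln H^h,\;I+TP_0\big)\le C,\qquad\sup_{\beta>0}\|(H_\beta^h)^{-1}\|_{\mathcal V}\le C .$$

The setting of [10] has a coercive form, quasi-uniform meshes and $k=k_0h^2$. There the hypotheses hold with $\varrho$ independent of $h$, by the inverse inequality.

*Proof.* Define

$$\tilde A_m=\int_0^1A_m(I+skA_m)^{-1}ds,\qquad\tilde P_m=\int_0^1(P_m^{-1}+skI)^{-1}ds=k^{-1}\ln(I+kP_m).$$

Then $(I+kA_m)^{-1}=e^{-k\tilde A_m}$. Thus $K^h$ is the exact solution operator of an equation with coefficient $\tilde A_m$ on $[(m-1)k,mk)$. We check Condition 2.1 for this equation.

By (2.1), $d(\tilde P_m,\tilde P_{m'})\le d(P_m,P_{m'})$, so its length is at most $\ell$. Next,

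$$\tilde A_m-\tilde P_m=\int_0^1(I+skP_m)^{-1}Q_m(I+skA_m)^{-1}ds,$$

and $\|(I+skA_m)^{-1}\|\le1$. Hence

$$|\langle(\tilde A_m-\tilde P_m)u,v\rangle|\le\mu\|u\|\Big(\int_0^1\langle P_m(I+skP_m)^{-2}v,v\rangle\,ds\Big)^{1/2}\le\mu\|u\|\,\langle\tilde P_mv,v\rangle^{1/2}.$$

Theorem 3.1 therefore compares $\kappa I-\ln H^h$ with $I+T\tilde P_1$. Finally,

$$d(\tilde P_1,P_0)\le d(\tilde P_1,\tilde P_0)+d(\tilde P_0,P_0)\le\ell+\ln(1+\varrho).$$

The second assertion follows as in Corollary 4.1. □

## 5. Time-independent coefficients and states with a history

In this section $\Omega$ is a bounded, connected, smooth domain with outer normal $\mathbf n$. The coefficients in (1.1) are independent of $t$ and smooth on $\overline\Omega$, the matrix $a$ is symmetric and positive definite, and $p+q$ is coercive on $H_0^1$. The operators $A$ and $A^*$ have domain $H^2\cap H^1_0$ and generate exponentially decaying analytic semigroups. We rescale so that $T=1$, and allow constants to depend on all the data.

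**Lemma 5.1.** *For each integer $n\ge1$ and all $\Lambda\ge1$,*

$$\|(I-E_\Lambda)w\|\le C\Lambda^{-n}\|(A^*)^nw\|,\qquad w\in D((A^*)^n),\tag{5.1}$$

$$\|(A^*)^nE_\Lambda w\|\le C\Lambda^n\|w\|,\qquad w\in L^2(\Omega).\tag{5.2}$$

*Proof.* Let $E_\Lambda v=0$. For $t\le1$ we have (3.6), and for $t\ge1$ we have $\|e^{-tA}v\|\le Ce^{-\Lambda/2}e^{-ct}\|v\|$. Inserting these bounds in

$$A^{-n}v=\frac1{(n-1)!}\int_0^\infty t^{n-1}e^{-tA}v\,dt$$

gives $\|A^{-n}v\|\le C\Lambda^{-n}\|v\|$. Now (5.1) follows by duality.

By (3.7), $E_\Lambda w=e^{-tA^*}z(t)$ with $t=1/(2\gamma\Lambda)$ and $\|z(t)\|\le C\|w\|$. Since $\|(A^*)^ne^{-tA^*}\|\le Ct^{-n}$, this proves (5.2). □

**Theorem 5.2.** *Under the assumptions of this section, $D(L^s)=D((A^*)^s)$ for every $s>0$.*

*Proof.* Choose an integer $n>s$ and put $\mathcal Y=D((A^*)^n)$. A vector $u$ lies in $D(L^s)$ exactly when

$$\sum_{j\ge0}4^{js}\|(I-E_{2^j})u\|^2<\infty .$$

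The estimates (5.1) and (5.2) are Jackson and Bernstein inequalities for the nested ranges of the $E_{2^j}$. They identify this approximation space with the real interpolation space $(L^2,\mathcal Y)_{s/n,2}$; see [9, Chapter 7]. Since $A^*$ is invertible and maximal accretive on a Hilbert space, that space is $D((A^*)^s)$; see [16, Chapter 4]. □

Source conditions thus involve the boundary conditions satisfied by powers of $A^*$. A state with a history satisfies those of $A$. The mismatch determines the rate of convergence.

**Theorem 5.3.** *Under the assumptions of this section, suppose that $b\cdot\mathbf n$ does not vanish identically on $\partial\Omega$. Let $u_0=e^{-\tau A}v$, where $\tau>0$ and $v\in L^2(\Omega)$ is nonnegative and nonzero. For exact data $f=Ku_0$ and all sufficiently small $\beta$,*

$$C^{-1}|\ln\beta|^{-5/4}\le\|u_\beta-u_0\|\le C|\ln\beta|^{-5/4},\tag{5.3}$$

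*where $C$ may depend on $u_0$. In particular, $u_0$ is not in the range of $H^\nu$ for any $\nu>0$, however large $\tau$ is.*

The operator in the numerical example of [10] satisfies these hypotheses.

*Proof.* The function $u_0$ is smooth on $\overline\Omega$, and $u_0=Au_0=0$ on $\partial\Omega$. Since $A^*u=Au+2b\cdot\nabla u+(\operatorname{div}b)u$,

$$A^*u_0=2(b\cdot\mathbf n)\,\partial_{\mathbf n}u_0\quad\text{on }\partial\Omega .$$

The parabolic maximum principle and Hopf's lemma give $\partial_{\mathbf n}u_0<0$. Hence this trace is not zero. We show that $\epsilon(\Lambda)=\|(I-E_\Lambda)u_0\|$ has exact order $\Lambda^{-5/4}$. By elliptic regularity, $D((A^*)^2)$ consists of the $w\in H^4$ with $w=A^*w=0$ on $\partial\Omega$, and its norm is equivalent to that of $H^4$.

*Upper bound.* Let $\rho$ be smooth, positive in $\Omega$, and equal near $\partial\Omega$ to the distance to the boundary. Choose a smooth $g$ with $-2g\,a\nabla\rho\cdot\nabla\rho=A^*u_0$ on $\partial\Omega$. Let $\chi$ be a compactly supported cutoff equal to $1$ near $0$, and put

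$$r=g\rho^2\chi(\sqrt\Lambda\,\rho).$$

Then $u_0-r\in D((A^*)^2)$. Since $r$ is supported in a layer of width $O(\Lambda^{-1/2})$,

$$\|r\|\le C\Lambda^{-5/4},\qquad\|r\|_{H^4}\le C\Lambda^{3/4}.$$

By (5.1), $\epsilon(\Lambda)\le\|r\|+C\Lambda^{-2}\|u_0-r\|_{H^4}\le C\Lambda^{-5/4}$.

*Lower bound.* Let $\Lambda=2^J$ and $y=(I-E_\Lambda)u_0$. By (5.2) and the upper bound,

$$\|E_\Lambda u_0\|_{H^4}\le C\sum_{j=0}^J4^j\|\Pi_ju_0\|\le C\Lambda^{3/4}.$$

Thus $\|y\|_{H^4}\le C\Lambda^{3/4}$. Since $A^*E_\Lambda u_0$ vanishes on $\partial\Omega$, the trace and interpolation inequalities give

$$0<\|A^*u_0\|_{L^2(\partial\Omega)}=\|A^*y\|_{L^2(\partial\Omega)}\le C\|y\|_{H^2}^{1/2}\|y\|_{H^3}^{1/2}\le C\|y\|^{3/8}\|y\|_{H^4}^{5/8}.$$

Hence $\epsilon(\Lambda)\ge C^{-1}\Lambda^{-5/4}$. By monotonicity this extends to all $\Lambda\ge1$.

Now take $\Lambda=\kappa+\ln(1/\beta)$, so that $H_\beta^{-1}=(I+e^{\Lambda-L})^{-1}$. Then

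$$\tfrac12\epsilon(\Lambda)\le\|H_\beta^{-1}u_0\|\le\epsilon(\Lambda/2)+e^{-\Lambda/2}\|u_0\|,$$

which proves (5.3). If $u_0$ were in the range of $H^\nu$, the error would be $O(\beta^{\min(\nu,1)})$. □

**Remark 5.4.** When $b\cdot\mathbf n\not\equiv0$, no link condition $\|e^{-\tau P}u\|\le C\|Ku\|$ can hold. It would place the range of $e^{-\tau P}$ inside the range of $K^*$, and hence inside $D((A^*)^2)$. But the first eigenfunction $\psi$ of $P$ has $A^*\psi=(b\cdot\mathbf n)\partial_{\mathbf n}\psi\not\equiv0$ on $\partial\Omega$. So Theorem 3.1 cannot be obtained by taking logarithms in such an inequality.

## 6. Sharpness of the regularity in time

Here $\Omega=\mathbb T^3=(\mathbb R/2\pi\mathbb Z)^3$ and $A(t)=-\operatorname{div}(a\nabla)$. Let $\omega$ be continuous, increasing and concave on $[0,T]$, with

$$\omega(0)=0,\qquad\omega(t)/t\to\infty\quad\text{as }t\to0 .$$

For an integer $s\ge0$ put

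$$\|a\|_{(s)}=\max_{|\alpha|\le s}\Big(\sup|\partial_x^\alpha a|+\sup_{x,\;t\ne t'}\frac{|\partial_x^\alpha a(x,t)-\partial_x^\alpha a(x,t')|}{\omega(|t-t'|)}\Big).$$

**Theorem 6.1.** *There is a symmetric matrix $a(x,t)$, with $|a-I|\le\frac12$ and $\|a\|_{(s)}<\infty$ for all $s$, and there is $u_0\in H^1(\mathbb T^3)$, such that the Tikhonov approximations from exact data satisfy*

$$\limsup_{\beta\to0}\|u_\beta\|_{H^1}=\infty .$$

If $\omega$ satisfies the Osgood condition $\int_0dt/\omega(t)=\infty$, backward uniqueness holds [6], so the same $u_\beta$ converge to $u_0$ in $L^2$.

The transfer of a solution between Fourier modes by small couplings goes back to Pliś [18] and Miller [17], and was used in [7] to disprove Hölder stability for log-Lipschitz coefficients. Those constructions follow individual solutions. To compute $H_\beta^{-1}$ we need to control both $K$ and $K^*$ on a plane, and this calls for exactly invariant subspaces.

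### 6.1. Exact exchange of two modes

Let $i\ne j$, let $k,l\ge1$ be integers, and put $X=kx_i-\theta$ and $Y=lx_j-\theta'$. Define $M(x)$ by

$$M_{ii}=\frac{\cos X\cos Y}{k^2},\qquad M_{jj}=\frac{\cos X\cos Y}{l^2},\qquad M_{ij}=M_{ji}=\frac{2\sin X\sin Y}{kl},$$

with all other entries zero. The operator $B=-\operatorname{div}(M\nabla)$ satisfies

$$B\cos X=\cos Y,\qquad B\cos Y=\cos X,\qquad B\sin X=B\sin Y=0.\tag{6.1}$$

Indeed, $B\cos X=(\cos2X+2\sin^2X)\cos Y$ and $B\sin X=(\sin2X-\sin2X)\cos Y$. The other two identities follow by symmetry.

**Lemma 6.2.** *Let $\rho,\tau>0$ satisfy $|k^2/l^2-1|\le2\rho$ and $R=\rho\tau l^2\ge1$. There are $\delta,\eta\in C_c^\infty(0,\tau)$ and an absolute constant $C$ with*

$$|\delta|+\tau|\delta'|\le C\rho,\qquad\tau|\eta|+\tau^2|\eta'|\le Ce^{-R},$$

*and with the following property. For $a=I+\delta(t)e_je_j^T+\eta(t)M(x)$, the span of $\cos X$ and $\cos Y$ is invariant under $A(t)$. The evolution over $[0,\tau]$ maps each of these two functions to a nonzero multiple of the other.*

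*Proof.* By (6.1), the coefficients of $\xi_1\cos X+\xi_2\cos Y$ satisfy

$$\xi_1'=-k^2\xi_1-\eta\xi_2,\qquad\xi_2'=-l^2(1+\delta)\xi_2-\eta\xi_1 .$$

Fix $\chi\in C_c^\infty(0,1)$ equal to $1$ on $[\frac14,\frac34]$. Fix $\zeta\in C_c^\infty(\frac14,\frac34)$ equal to $1,-1,1$ on three successive disjoint intervals. Set

$$\delta(t)=(k^2/l^2-1)\chi(t/\tau)+\rho\,\zeta'(t/\tau).$$

Let $\eta$ consist of three rescaled fixed bumps, supported where $\zeta(t/\tau)$ takes these three values, with integrals $-\sigma,2\sigma,-\sigma$.

Outside $[\tau/4,3\tau/4]$ the system is diagonal. Inside, substitute $\xi_1=e^{-k^2t}y_1$ and $\xi_2=e^{-k^2t-R\zeta(t/\tau)}y_2$. Then $y$ is constant where $\eta=0$, and where $\zeta=\pm1$ we have

$$y'=-\eta Z_\pm y,\qquad Z_\pm=\begin{pmatrix}0&e^{\mp R}\\e^{\pm R}&0\end{pmatrix}.$$

The transfer matrix for $y$ is $e^{\sigma Z_+}e^{-2\sigma Z_-}e^{\sigma Z_+}$. Since $Z_\pm^2=I$ and $Z_+Z_-+Z_-Z_+=2\cosh(2R)I$, its diagonal part is

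$$\big(\cosh^22\sigma-\sinh^22\sigma\,\cosh2R\big)I .$$

This vanishes when $\sinh2\sigma=1/(\sqrt2\sinh R)$, and then $0<\sigma\le e^{-R}$. The matrix is invertible, so its off-diagonal entries are nonzero. □

We call this operation a *switch*. When $k=l$, we may replace $M$ by the sum of the matrices for $\theta=\theta'=0$ and $\theta=\theta'=\pi/2$. By (6.1), the resulting *double switch* maps $\cos kx_i$ and $\sin kx_i$ to the same multiple of $\cos kx_j$ and $\sin kx_j$, respectively, and conversely.

### 6.2. Construction of the coefficient

Call a smooth symmetric $a$ *admissible* if $\sup|a-I|<\frac12$ and $a=I$ outside finitely many disjoint closed time intervals in $(0,T)$, each of which has a *free direction* $r$. This means that $ae_r=e_r$ throughout the interval. Functions of $x_r$ alone then evolve by the heat equation there.

**Lemma 6.3.** *Let $a$ be admissible, let $N\ge2$ and $s\ge0$ be integers, and let $\varepsilon>0$. There are an admissible $\tilde a$ with $\|\tilde a-a\|_{(s)}<\varepsilon$, a number $0<\beta<\varepsilon$ and an integer $k\ge1$ such that the Hessian for $\tilde a$ satisfies*

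$$|\langle H_\beta^{-1}\phi,\psi\rangle|>\tfrac16 .\tag{6.2}$$

*Here $\phi$ and $\psi$ are the $L^2$-normalized multiples of $\cos kx_2$ and $\sin Nkx_1$.*

*Proof.* Choose $t_*>0$ before the first interval of $a$, and divide $[0,t_*]$ into five equal windows. We use a small $\vartheta<\min(1,t_*/5)$ and a large even integer $n$, and set

$$k=n^2,\qquad m=Nk,\qquad\tau=\vartheta/(Nn).$$

Every switch below has duration $\tau$. We follow the solutions starting from $\cos kx_2$ and $\sin mx_1$, modifying $a$ only where it equals $I$.

*Window 1.* For $\nu=n,\dots,Nn-1$, switch the first solution from frequency $n\nu$ to frequency $n(\nu+1)$, with $\rho=1/\nu$. Use cosines, alternating between directions $2$ and $3$. Direction $1$ is free, so the second solution is undisturbed. The number of switches is even, and their total duration is less than $\vartheta$.

We arrive at multiples of $\cos mx_2$ and $\sin mx_1$. Since $0\le\tilde a\le2I$ and all frequencies are at most $m$, both amplitudes at the end of the switches have modulus in $[e^{-2m^2\vartheta},1]$. For the rest of the window they decay at the same rate.

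*Windows 2 and 4.* Add $\lambda\,\xi(t)e_2e_2^T$, where $\xi$ is a fixed bump of integral $1$ in the window. This multiplies the amplitude of $\cos mx_2$, relative to that of $\sin mx_1$, by $e^{-\lambda m^2}$. The values of $\lambda$ are chosen below.

*Window 3.* Add $-\sigma\xi(t)M$, with a similar bump, $X=mx_2$, $Y=mx_1-\pi/2$ and $\tanh\sigma=e^{-m}$. By (6.1), the evolution on the pair $(\cos mx_2,\sin mx_1)$ is a scalar multiple of

$$\begin{pmatrix}1&e^{-m}\\e^{-m}&1\end{pmatrix}.$$

*Window 5.* Switch $\cos mx_2$ to $\cos mx_1$, with $\rho=1/n$. By (6.1), $\sin mx_1$ is mapped to a multiple of itself. The two factors acquired during the switch have modulus in $[e^{-2m^2\tau},1]$.

*After $t_*$.* The two solutions now span a plane generated by $\cos mx_i$ and $\sin mx_i$, initially with $i=1$. In the gap before each interval of $a$, insert a double switch with $\rho=1/n$, if necessary, to move this plane to the free direction of that interval. These switches fit into the gaps when $n$ is large, and their number is bounded independently of $n$. In orthonormal bases, the entire evolution of the plane after $t_*$ is a nonzero scalar.

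Choose the two values of $\lambda$ so that windows 1–2 produce a scalar multiple of $\operatorname{diag}(\pm1,e^m)$, and windows 4–5 produce a scalar multiple of $\operatorname{diag}(\pm1,e^{-m})$. The amplitude bounds show that $|\lambda|\le2\vartheta+1/m$. The matrix of $K$ on $\mathcal E=\operatorname{span}(\phi,\psi)$ is then

$$G=g\,\Sigma'U\Sigma,\qquad U=\begin{pmatrix}1&1\\e^{-2m}&1\end{pmatrix},$$

where $g\ne0$, and $\Sigma,\Sigma'$ are diagonal with entries $\pm1$.

At every stage, the finitely many modes involved span an invariant subspace of the symmetric operators $A(t)$. Its orthogonal complement is therefore invariant too. Within that span, a switch permutes the modes up to factors. Consequently $K$ maps $\mathcal E^\perp$ into $(K\mathcal E)^\perp$. Thus $H$ preserves $\mathcal E$, and its matrix there is $G^TG$.

For $\beta=g^2$ we obtain

$$H_\beta^{-1}|_{\mathcal E}=\Sigma(I+U^TU)^{-1}\Sigma,\qquad(I+U^TU)^{-1}\to\frac15\begin{pmatrix}3&-1\\-1&2\end{pmatrix}\quad\text{as }n\to\infty .$$

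This gives (6.2). All frequencies involved are at least $k$, and $\tilde a\ge I/2$, so $\beta\le\|G\|^2\le e^{-k^2T}\to0$.

It remains to estimate $\tilde a-a$. The terms in windows 2 and 4 have norm at most $C(2\vartheta+1/m)$, where $C$ depends only on $t_*$ and $\omega$. Fix $\vartheta$ so that these are small, and then let $n\to\infty$.

The terms $\delta(t)e_je_j^T$ have disjoint supports. Their sum is bounded by $C/n$ and has Lipschitz constant at most $CN/\vartheta$. Its $\omega$-seminorm is therefore at most

$$C\sup_{0<t\le T}\frac{\min(1/n,\;Nt/\vartheta)}{\omega(t)},$$

which tends to zero because $t/\omega(t)\to0$.

Every switch has $R\ge\vartheta n^2/N$. Hence the terms containing $M$, including the one in window 3, are bounded by a power of $n$ times $e^{-\vartheta n^2/N}$, and so are their required derivatives. Thus $\|\tilde a-a\|_{(s)}<\varepsilon$ for large $n$, and the bounds on $\tilde a$ used above hold. Each new interval involves at most two directions, so $\tilde a$ is admissible. □

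*Proof of Theorem 6.1.* Start from $a_1=I$. For $j\ge2$, obtain $a_j,\beta_j,k_j,\phi_j,\psi_j$ from $a_{j-1}$ by Lemma 6.3, with $N=s=j$ and $\varepsilon\le2^{-j}$.

By the energy estimate, $K$ depends continuously in operator norm on $a\in L^\infty$. We can therefore take $\varepsilon$ so small that all the earlier strict inequalities (6.2) remain true for $a_j$. The sequence converges in every norm $\|\cdot\|_{(s)}$, and its limit satisfies

$$|\langle H_{\beta_j}^{-1}\phi_j,\psi_j\rangle|\ge\tfrac16\qquad\text{for all }j\ge2 .$$

Consider the bounded functionals $F_j(u)=jk_j\langle H_{\beta_j}^{-1}u,\psi_j\rangle$ on $H^1$, with the usual norm. Since $\|\phi_j\|_{H^1}\le2k_j$, their norms are at least $j/12$. By the uniform boundedness principle, $F_j(u_0)$ is unbounded for some $u_0\in H^1$. Finally,

$$|F_j(u_0)|\le\|H_{\beta_j}^{-1}u_0\|_{H^1}=\|u_0-u_{\beta_j}\|_{H^1},$$

and $\beta_j\to0$. □

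**Remark 6.4.** Apply Lemma 6.3 once, with $a=I$. The resulting smooth coefficient has $\|H_\beta^{-1}\|_{H^1}\ge N/12$. The path $I+A(t)$ has length at most

$$C\Big(1+\sum_{\nu=n}^{Nn-1}\frac1\nu\Big)\le C'\ln N .$$

Adding $I$ to $A(t)$ only rescales $\beta$. Hence the exponential dependence on $\ell$ in the bound $e^\ell$ of Corollary 4.1(i) is necessary, up to a constant factor in the exponent.

The construction uses periodicity and a third space direction. We do not know whether Theorem 6.1 holds for the Dirichlet problem in the plane.
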